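# Recovering Graph Signals from Invariant Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information about a signal the graph scattering transform can destroy. The results include its permutation-invariant limit, in which every propagated signal is averaged over all vertices. For every connected weighted graph on $N$ vertices and every real tight wavelet family, at most $2^{N(N-1)}$ signals have the same transform. The exponent is optimal up to a constant factor, even when signals are counted up to permutation. The upper bound persists under noise, with a modulus of continuity that depends only on $N$. For typical edge weights and wavelets that separate the spectrum, a typical signal is determined up to the obvious sign changes.

## 1 Introduction

A representation of signals on a graph should ignore the labels of the vertices, tolerate small perturbations, and distinguish different signals. The zero map meets the first two requirements, so their value depends on the third.

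Zou and Lerman [1] combined Mallat's scattering transform [2] with the graph wavelets of [3] to obtain a convolutional network that needs no training. Their transform preserves energy, is nonexpansive, and becomes permutation invariant as its averaging scale grows. They caution that aggregating over vertices may sacrifice local information, and they leave open what the deep layers encode.

Much of the later theory concerns invariance, stability and energy, both on graphs [4, 5, 6] and in Euclidean space [7, 8]. Energy preservation says that the transform determines the norm of a signal. It does not bound the set of signals that share a given transform.

The published recovery results that we know of concern other features. Phase retrieval [9, 10] starts from moduli that have not been averaged. Haar scattering [11] composes finitely many scaled orthogonal maps and absolute values, so it is automatically finite-to-one, and several such transforms together determine almost every signal. Xu et al. [12] exhibit nontrivial pairs of signals with equal graph scattering coefficients. They obtain a bi-Lipschitz network by changing the architecture, but their bound applies before summation over the vertices. Amir et al. [13] show that a finite piecewise linear network followed by summation is never injective on multisets of real numbers.

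Invariant graph scattering looks like an unfavorable case. It discards $N$ signs at each of infinitely many paths and retains one number per path. We will see that every truncation to finite depth can map a whole segment to one point. The full transform can also collapse a continuum if the frame is not tight or the wavelets are complex.

We prove that with real tight wavelets the full transform loses only finitely many bits. Its coefficients determine every signal up to at most $2^{N(N-1)}$ possibilities, with no assumption on the signal, the weights or the spectrum. By relating the problem to number partitioning, we show that $2^{cN^2}$ possibilities can occur. The worst-case loss is thus $\Theta(N^2)$ bits, far more than the $\log_2 N!$ bits that invariance alone would explain. The upper bound rests on a convexity observation: whenever the absolute value treats signals with equal coefficients differently, it divides them into classes of smaller affine dimension.

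Section 2 recalls the transform and introduces its linear pieces. Section 3 proves the two bounds. Section 4 extends the upper bound to noisy coefficients. Section 5 identifies the exact ambiguity for typical graphs and signals.

## 2 Graph scattering and its linear pieces

Section 2.1 recalls the construction of [1], and Section 2.2 sets up the notation used in the proofs.

### 2.1 Scattering on graphs

Fix a connected undirected graph $G$ with positive edge weights and $N\ge2$ vertices. Signals are vectors in $\mathbb R^N$. Absolute values and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

The unnormalized Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and real orthonormal eigenvectors $u_l$, with $u_0=\mathbf 1/\sqrt N$. We write $\Pi=u_0u_0^T$ and denote the average of the entries of $f$ by $\bar f$.

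Let $\hat\phi$ and $\hat\psi$ be real functions with $\hat\phi(0)=1$ and $\hat\phi(\omega)\to0$ as $\omega\to\infty$, such that
$$\hat\phi(2^J\omega)^2+\sum_{j>-J}\hat\psi(2^{-j}\omega)^2=1,\qquad \omega\ge0,\ J\in\mathbb Z. \tag{1}$$
No regularity is required. In particular, the Shannon wavelets used in the experiments of [1] are allowed.

Put $Q_j=\hat\psi(2^{-j}L)$ for $j$ in an index set $\Lambda$. We treat two transforms together:

- The *windowed* transform has $\Lambda=\{j:j>-J\}$ and $\Phi=\hat\phi(2^JL)$.
- The *invariant* transform corresponds to $J\to\infty$. It has $\Lambda=\mathbb Z$ and $\Phi=\Pi$.

In both cases the filters are real symmetric matrices, and
$$\Phi^2+\sum_{j\in\Lambda}Q_j^2=I,\qquad \Phi u_0=u_0 . \tag{2}$$

A path $p$ is a finite sequence in $\Lambda$. Its length is $|p|$, and $p+j$ is the path obtained by appending $j$. Define
$$U[\emptyset]f=f,\qquad U[p+j]f=|Q_jU[p]f|,\qquad S[p]f=\Phi U[p]f .$$
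The scattering transform is $Sf=(S[p]f)_p$, with $\|Sf\|^2=\sum_p\|S[p]f\|^2$. The invariant transform records only the averages of the vectors $U[p]f$, so relabeling the graph and the signal leaves it unchanged.

By (2), both transforms determine these averages:
$$u_0^TS[p]f=u_0^TU[p]f,\qquad u_0^TS[q+j]f=N^{-1/2}\,\|Q_jU[q]f\|_1 . \tag{3}$$

Set $\theta=1-1/N$. A nonnegative vector $w$ satisfies $\|\Phi w\|^2\ge(u_0^Tw)^2\ge\|w\|^2/N$. Together with (2), this gives
$$\sum_{|p|=m}\|U[p]f\|^2\le\theta^{m-1}\|f\|^2\quad(m\ge1),\qquad \|Sf\|=\|f\| . \tag{4}$$
These facts are Proposition 3.3 and Theorem 3.1 of [1], where the rate is sharpened to $1-2/N$. The positivity argument also appears in [14].

### 2.2 Sign fields

For $s\in\{\pm1\}^N$, let $D_s$ be the diagonal matrix with diagonal $s$. A *sign field* $\sigma$ assigns a vector $\sigma_p\in\{\pm1\}^N$ to each nonempty path. It defines the matrices
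$$M^\sigma_\emptyset=I,\qquad M^\sigma_{q+j}=D_{\sigma_{q+j}}Q_jM^\sigma_q .$$
We say that $\sigma$ *fits $f$ up to order $m$* if $U[p]f=M^\sigma_pf$ whenever $|p|\le m$. Every signal is fitted at all orders by some sign field. The same linearization is used for Haar scattering in [11].

Iterating (2) shows that for every sign field and every $x\in\mathbb R^N$,
$$\|x\|^2=\sum_{|p|<m}\|\Phi M_p^\sigma x\|^2+\sum_{|p|=m}\|M_p^\sigma x\|^2 . \tag{5}$$

Suppose that one sign field fits both $f$ and $g$ up to order $m\ge1$, and that $S[p]f=S[p]g$ for $|p|<m$. Applying (5) to $f-g$ and then using (4), we obtain
$$\|f-g\|\le\theta^{(m-1)/2}\big(\|f\|+\|g\|\big). \tag{6}$$

## 3 Finite ambiguity

Our main result counts the signals that share a transform. For $d\ge0$ put
$$B(N,d)=\prod_{k=1}^d\ \sum_{i=0}^k\binom Ni\ \le\ \min\Big\{2^{Nd},\ (N+1)^{d(d+1)/2}\Big\}.$$

**Theorem 3.1.** *For both the windowed and the invariant transform, and for every $f\in\mathbb R^N$,*
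$$\#\{g\in\mathbb R^N: Sg=Sf\}\le 2^{N(N-1)} .$$
*At most $B(N,d)$ of these signals lie in any given affine subspace of dimension $d$.*

Thus $N(N-1)$ bits of side information make the transform invertible. For signals spanned by $d$ prescribed eigenvectors, $O(d^2\log N)$ bits suffice. The next theorem shows that the order $N^2$ cannot be reduced.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $N$, there are at least $2^{cN^2}$ integer signals on the unweighted complete graph $K_N$, no two related by a permutation, whose invariant transforms agree for every choice of wavelets.*

The proof of Theorem 3.2 uses only that $\Phi=\Pi$ and that each $Q_j$ is a multiple of $I-\Pi$. It therefore also applies to Shannon wavelets on any graph whose nonzero eigenvalues lie in one dyadic band.

Theorem 3.1 follows from a statement about finite depth, in which the bound does not depend on the depth.

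**Proposition 3.3.** *Let $m\ge1$, and let $X$ be a subset of a $d$-dimensional affine subspace of $\mathbb R^N$. Suppose that $S[p]$ is constant on $X$ whenever $|p|\le m$. Then $X$ is a union of at most $B(N,d)$ sets, each of which is fitted up to order $m$ by a single sign field.*

Three examples explain the hypotheses of Theorem 3.1. In each of them $\Phi=\Pi$ and there is a single wavelet filter $Q$.

*Infinite depth is needed.* Let $N\ge3$ and $Q=I-\Pi$. For the coordinate vector $e_1$ we have $|Qe_1|=\mathbf 1/N+(1-2/N)e_1$. Hence at every layer, the second and third entries of the filtered signal are equal and nonzero. For any fixed $m$, all signals $e_1+t(e_2-e_3)$ with small $|t|$ have the same coefficients up to order $m$.

*Tightness is needed.* On the path with three vertices take $Q=L/3$, so that $\{\Pi,Q\}$ is a frame with bounds $1/9$ and $1$. Let $a=(1,-2,1)^T$ and $b=(1,0,-1)^T$. For $|t|\le1$,
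$$|Q(a+tb)|=\tfrac43\mathbf 1-\tfrac13(a-tb).$$
By induction, no coefficient of $a+tb$ depends on $t$.

*Real filters are needed.* On the cycle with four vertices, let $Q$ multiply the eigenspaces of $0$, $2$ and $4$ by $0$, $1$ and $i$. This gives a tight frame. For every $t$, the signal
$$f_t=(1,1,-1,-1)^T\cos t+(1,-1,1,-1)^T\sin t$$
satisfies $\Pi f_t=0$ and $|Qf_t|=\mathbf 1$.

### 3.1 Proof of Proposition 3.3

We use induction on $d$. The case $d=0$ is trivial. For $d\ge1$ we may assume that the affine hull $\mathcal A$ of $X$ has dimension exactly $d$.

Suppose that for each path $q+j$ of length at most $m$, the vectors $Q_jU[q]f$, $f\in X$, lie in a common closed orthant. These orthants define a sign field that fits all of $X$, and we are done.

Otherwise, choose a shortest path $q+j$ for which there is no common orthant. By minimality, $U[q]$ agrees on $X$ with a linear map $M$. By (3), the quantity $\|Q_jMf\|_1$ has the same value $a$ for all $f\in X$. For $s\in\{\pm1\}^N$, put
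$$X_s=\{f\in X: D_sQ_jMf\ge0\}=\{f\in X: s^TQ_jMf=a\}. \tag{7}$$
The two descriptions agree because $s^Tz=\|z\|_1$ exactly when $D_sz\ge0$.

The choice of the path gives $X_s\ne X$ for every $s$. The equation $s^TQ_jMf=a$ therefore holds on $X_s$ but not on all of $\mathcal A$. Consequently, each nonempty $X_s$ has an affine hull of dimension at most $d-1$.

The entries of $Q_jMf$ are $N$ affine functions on $\mathcal A$. The zero sets of the nonconstant ones divide $\mathcal A$ into at most $\sum_{i=0}^d\binom Ni$ regions. The map $Q_jM$ sends the closure of each region into a single closed orthant. Hence at most $\sum_{i=0}^d\binom Ni$ of the sets $X_s$ suffice to cover $X$. Applying the induction hypothesis to each of them completes the proof. $\square$

### 3.2 Proof of Theorem 3.1

Suppose that a $d$-dimensional affine subspace contains $B(N,d)+1$ distinct signals with transform $Sf$. By (4), they all have norm $\|f\|$. For every $m$, Proposition 3.3 and (6) show that two of them are within $2\theta^{(m-1)/2}\|f\|$ of each other. This is impossible for large $m$, which proves the second assertion.

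By (3), every signal with transform $Sf$ lies in the hyperplane $\{g:\bar g=\bar f\}$. Taking $d=N-1$ gives the first assertion. $\square$

### 3.3 Proof of Theorem 3.2

On $K_N$, each $Q_j$ is a multiple of $I-\Pi$. Thus $U[p]f$ is a fixed multiple of $T^{|p|}f$, where
$$Tf=|f-\bar f\,\mathbf 1| .$$
It suffices to find many signals for which the averages of $T^mf$, $m\ge0$, coincide. We do so by running $T$ backward.

**Chains.** Fix a vector $t_1$ and weights $a_1,\dots,a_n$ with $a_k>\|t_1\|_\infty+\sum_{i<k}a_i$. Given $h_1,\dots,h_n\in\{\pm1\}^N$, define $t_{k+1}=t_k+a_kh_k$. Call $(h_1,\dots,h_n)$ a *chain* if
$$h_k^Tt_k=0,\qquad 1\le k\le n. \tag{8}$$

The sign vector of $t_{k+1}$ is $h_k$, so $|t_{k+1}|=a_k\mathbf 1+D_{h_k}t_k$. For a chain, this vector has average $a_k$, and $T|t_{k+1}|=|t_k|$. The signal $f=|t_{n+1}|$ therefore produces the averages $a_n,\dots,a_1$, followed by those produced by $|t_1|$. Hence all chains give the same transform.

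The vector $t_{n+1}$ determines the chain, since the $h_k$ can be read off in decreasing order of $k$. So each signal arises from at most $2^N$ chains.

Take $a_k=2^k$. Let $t_1=\mathbf 1$ if $N$ is even and $t_1=\mathbf 1-e_1$ if $N$ is odd. Then every $t_k$ is an integer vector with $\|t_k\|_\infty<2^k$, with even sum, and with at least $N-1$ odd entries.

Condition (8) asks for a perfect partition of the entries of $t_k$. As in the analysis of random number partitioning [15], we use the identity
$$\Pr(h^Tt_k=0)=\int_{-1/2}^{1/2}\ \prod_{x=1}^N\cos\big(\pi\xi\,t_k(x)\big)\,d\xi \tag{9}$$
for uniformly random $h\in\{\pm1\}^N$. The earlier constraints prevent us from treating the entries of $t_k$ as independent. We instead maintain a deterministic property that controls this integral.

**Spreading vectors.** Let $\|\cdot\|_{\mathbb T}$ denote the distance to the nearest integer. Put $\kappa=1/32$ and $\alpha_k(\xi)=\|2^{k+1}\xi\|_{\mathbb T}$. Given $t_k$, call $h_k$ *spreading* if for all real $\xi,\beta$ with $\alpha_k(\xi)\ge\kappa$, at least $N/4$ vertices $x$ satisfy
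$$\|\xi\,t_{k+1}(x)-\beta\|_{\mathbb T}\ge\alpha_k(\xi)/4 . \tag{10}$$

We claim that a random $h_k$ fails to be spreading with probability at most $C2^ke^{-N/8}$, where $C$ is absolute.

Fix $\xi$ and $\beta$. The two possible values of $\xi t_{k+1}(x)$ differ by $2^{k+1}\xi$, so one of them is at distance at least $\alpha_k(\xi)/2$ from $\beta$ modulo one. By Hoeffding's inequality, at least $N/4$ vertices receive such a value, except with probability at most $e^{-N/8}$.

Take a union bound over a grid in $[0,1]^2$ with mesh $2^{-k-1}\kappa/16$ in $\xi$ and $\kappa/16$ in $\beta$. It has at most $C2^k$ points. Moving to a nearest grid point modulo one changes each of $\xi t_{k+1}(x)$, $\alpha_k(\xi)$ and $\beta$ by at most $\kappa/16$. The lower bound becomes $\alpha_k(\xi)/2-5\kappa/32$, which implies (10) when $\alpha_k(\xi)\ge\kappa$. This proves the claim.

**The integral away from zero.** Suppose that $h_1,\dots,h_{k-1}$ are spreading and that $2^{-k-1}\le|\xi|\le1/2$. We show that
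$$\|\xi\,t_k(x)\|_{\mathbb T}\ge\kappa/4\quad\text{for at least $N/4$ vertices $x$.} \tag{11}$$
This is clear for $k=1$. For $k\ge2$, write $\alpha_i=\alpha_i(\xi)$ and note that $\alpha_{i+1}=\min\{2\alpha_i,1-2\alpha_i\}$. There are three cases.

First, if $\alpha_{k-1}\ge\kappa$, apply (10) to $h_{k-1}$ with $\beta=0$.

Second, suppose that $\alpha_{k-1}<\kappa$ but $\alpha_l\ge\kappa$ for some $1\le l<k-1$, and take the largest such $l$. Then $\alpha_l>(1-\kappa)/2$. The later terms double at each step, so $\sum_{l<i<k}\alpha_i<2\kappa$. Put $\beta=\xi\sum_{l<i<k}2^i$. Since $2^ih_i(x)+2^i\in\{0,2^{i+1}\}$, the number $\xi t_k(x)$ differs from $\xi t_{l+1}(x)-\beta$ by less than $2\kappa$ modulo one. Applying (10) to $h_l$ gives (11), because $(1-\kappa)/8-2\kappa\ge\kappa/4$.

Third, suppose that $\alpha_i<\kappa$ for all $1\le i<k$. Then $\|4\xi\|_{\mathbb T}=2^{2-k}\alpha_{k-1}<2^{2-k}\kappa$. As $|\xi|\ge2^{-k-1}$, the point $\xi$ is within $2^{-k}\kappa$ of $\pm1/4$ or $\pm1/2$. Every odd entry of $t_k$ then satisfies $\|\xi t_k(x)\|_{\mathbb T}\ge1/4-\kappa$. This proves (11).

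**Counting.** By (11), the integrand in (9) has absolute value at most $\cos(\pi\kappa/4)^{N/4}=:e^{-c_1N}$ when $|\xi|\ge2^{-k-1}$. On the remaining interval it is at least $(1-2^{k+1}|\xi|)^N$. The proportion of vectors $h_k$ that satisfy (8) and are spreading is therefore at least
$$\frac{2^{-k}}{N+1}-e^{-c_1N}-C2^ke^{-N/8}.$$

Let $n=\lfloor c_2N\rfloor$ for a sufficiently small absolute constant $c_2>0$. For large $N$ and all $k\le n$, this proportion exceeds $2^{-N/2}$. Choosing $h_1,\dots,h_n$ successively gives at least $2^{Nn/2}$ chains. They yield at least $2^{Nn/2-N}/N!$ signals that are pairwise inequivalent under permutations. For large $N$, this exceeds $2^{c_2N^2/4}$. $\square$

## 4 Stability to noise in the coefficients

The proof of Theorem 3.1 uses exact affine dimension, which small errors can change. Nevertheless, the theorem has a robust form with the same number of candidates. Write $n_0=2^{N(N-1)}$.

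**Theorem 4.1.** *Let $0<\delta<1$. Consider $n_0+1$ signals of norm at most one whose transforms are pairwise within $\delta$. Then two of the signals are within*
$$\rho_N(\delta)=120\,N\exp\Big(-\frac{(\log(1/\delta))^{1/N}}{6N}\Big)$$
*of each other.*

Taking a maximal separated subset gives the following consequence. For any observed coefficient sequence $y$, the set
$$\{f:\|f\|\le1,\ \|Sf-y\|\le\delta/2\}$$
is covered by $n_0$ closed balls of radius $\rho_N(\delta)$. This radius does not depend on the weights, the eigenvalue gaps, the wavelets or the scale $J$.

The dependence on $\delta$ improves under an arithmetic condition.

**Theorem 4.2.** *Suppose that only finitely many $Q_j$ are nonzero and that all entries of $\Phi$ and the $Q_j$ are algebraic. Then Theorem 4.1 holds with $C\delta^\gamma$ in place of $\rho_N(\delta)$, where $C,\gamma>0$ depend only on the filters.*

The hypothesis holds for Shannon wavelets on every graph with rational weights, since the filters are then spectral projections of a rational matrix.

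Call a set *$(d,\epsilon)$-flat* if it lies within distance $\epsilon$ of a $d$-dimensional affine subspace. The next proposition replaces the induction step of Section 3.1.

**Proposition 4.3.** *Let $d\ge1$, and let $Y$ be a nonempty finite $(d,\epsilon)$-flat subset of the unit ball. Put $\eta_p=\max_{f,g\in Y}\|S[p]f-S[p]g\|$, and suppose that $\sum_p\eta_p^2\le\epsilon^2$. For every $R\ge1$ and every integer $m\ge1$, at least one of the following holds:*

*(i) $Y$ is a union of at most $2^N$ sets that are $(d-1,\epsilon+1/R)$-flat.*

*(ii) $\operatorname{diam}Y\le2\theta^{(m-1)/2}+3(13NR)^m\epsilon$.*

### 4.1 Proof of Proposition 4.3

Let $\mathcal A$ be a $d$-dimensional affine subspace within distance $\epsilon$ of every point of $Y$. Let $\pi$ be the nearest-point projection onto $\mathcal A$, and let $P$ be the orthogonal projection onto its direction space.

Assume that (i) fails. We construct, layer by layer, a sign field $\sigma$ that approximately fits all of $Y$. Write $M_p=M_p^\sigma$ and
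$$w_p(f)=U[p]f-M_pf,\qquad E_p=\max_{f\in Y}\|w_p(f)\| .$$
Thus $E_\emptyset=0$.

Suppose that $M_q$ has been defined, and let $p=q+j$. Put
$$b_p=\eta_p+2\|Q_j\|E_q+2\epsilon\|Q_jM_q\| .$$
For $s\in\{\pm1\}^N$, define
$$Y_s=\{f\in Y:D_sQ_jU[q]f\ge0\},\qquad v_s=(D_sQ_jM_q)^Tu_0 .$$
The sets $Y_s$ cover $Y$, and $\|v_s\|\le\|Q_jM_q\|$. For $f\in Y_s$,
$$|u_0^TU[p]f-v_s^Tf|\le\|Q_j\|E_q . \tag{12}$$

By (3), the quantity $u_0^TU[p]f$ varies by at most $\eta_p$ on $Y$. Hence $v_s^T\pi(f)$ varies by at most $b_p$ on $Y_s$. If $\|Pv_s\|>Rb_p$, then $\pi(Y_s)$ lies within $1/R$ of a hyperplane of $\mathcal A$, and so $Y_s$ is $(d-1,\epsilon+1/R)$-flat.

Since (i) fails, there is an $s$ with $Y_s\ne\emptyset$ and $\|Pv_s\|\le Rb_p$. Set $\sigma_p=s$.

With this choice, $v_s^Tf$ varies by at most $2Rb_p+2\epsilon\|Q_jM_q\|$ on all of $Y$. Comparing any $f\in Y$ with a point of $Y_s$ and using (12), we obtain
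$$|u_0^Tw_p(f)|\le(2R+1)b_p\le3Rb_p . \tag{13}$$

Positivity turns this bound on the average error into a bound on its norm. With $z=Q_jU[q]f$, we have
$$w_p(f)=r+D_sQ_jw_q(f),\qquad r=|z|-D_sz\ge0 .$$
The second summand has norm at most $b_p/2$. By (13),
$$\|r\|\le\sqrt N\,u_0^Tr\le\sqrt N\,(3R+1/2)\,b_p .$$
Therefore
$$E_p\le4\sqrt N\,R\,b_p . \tag{14}$$

Let $\mathcal E_k=(\sum_{|p|=k}E_p^2)^{1/2}$. Taking traces in (2) and (5) gives
$$\sum_j\|Q_j\|^2\le N,\qquad \sum_{|q|=k}\sum_j\|Q_jM_q\|^2\le N .$$
It follows from (14) that
$$\mathcal E_{k+1}\le4\sqrt N R\big(\epsilon+2\sqrt N\mathcal E_k+2\sqrt N\epsilon\big)\le12NR(\mathcal E_k+\epsilon).$$
Hence $\mathcal E_k+\epsilon\le(13NR)^k\epsilon$.

For $f,g\in Y$, apply (5) to $f-g$ and substitute $M_pf=U[p]f-w_p(f)$, and likewise for $g$. The triangle inequality and (4) yield
$$\|f-g\|\le\epsilon+2\theta^{(m-1)/2}+2\sum_{k=1}^m\mathcal E_k\le2\theta^{(m-1)/2}+3(13NR)^m\epsilon .$$
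This is (ii). $\square$

### 4.2 Proof of Theorem 4.1

We may assume that the signals are distinct. Let $X$ be their set. For an integer $m\ge1$, put
$$r=\theta^{(m-1)/2},\qquad \epsilon_d=r^{(2m+1)^d}\quad(0\le d\le N-1).$$
Suppose for now that
$$r\le\frac1{26N},\qquad (n_0+1)\delta\le\epsilon_{N-1}. \tag{15}$$
Bounding a maximum over pairs by a sum shows that every nonempty subset of $X$ satisfies
$$\sum_p\eta_p^2\le(n_0+1)^2\delta^2\le\epsilon_d^2\qquad(0\le d\le N-1).$$

We prove by induction on $d$ that a $(d,\epsilon_d)$-flat subset of $X$ with more than $2^{Nd}$ points contains two points within $5r$. For $d=0$, its diameter is at most $2r$.

For $d\ge1$, apply Proposition 4.3 with $\epsilon=\epsilon_d$ and $R=2/\epsilon_{d-1}$. In case (i), one of the resulting sets has more than $2^{N(d-1)}$ points. It is $(d-1,\epsilon_{d-1})$-flat, so the induction hypothesis applies. In case (ii), we have $13NR\le\epsilon_{d-1}^{-2}$. Thus $(13NR)^m\epsilon_d\le\epsilon_{d-1}\le r$, and the diameter is at most $5r$. This completes the induction.

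By (3), the quantity $u_0^Tf$ varies by at most $\delta$ on $X$. Hence $X$ is $(N-1,\epsilon_{N-1})$-flat, and it contains two points within $5r$.

It remains to choose $m$. Put $a=\log(1/\delta)$ and $\omega=\exp(-a^{1/N}/(6N))$. If $\omega>1/(60N)$, then $\rho_N(\delta)>2$ and there is nothing to prove. Otherwise $a^{1/N}>50$, and we take
$$m=\Big\lfloor\tfrac13\big(a-\log(n_0+1)\big)^{1/N}\Big\rfloor .$$
Since $\log(1/\epsilon_{N-1})\le(3m)^N$, the second inequality in (15) holds.

Moreover, $(\log(n_0+1))^{1/N}\le N^{2/N}<3$, so $m-1\ge a^{1/N}/3-3$. Therefore
$$r\le e^{-(m-1)/(2N)}\le e^{3/4}\omega\le\frac1{26N}.$$
Thus (15) holds, and $5r\le5e^{3/4}\omega\le\rho_N(\delta)$. $\square$

### 4.3 Proof of Theorem 4.2

We move the signals to nearby ones whose coefficients agree exactly up to order $m$. The estimate for this step is a quantitative form of Hoffman's error bound [16].

Denote the signals by $f_0,\dots,f_{n_0}$, and let $\sigma^i$ fit $f_i$ at all orders. Consider the polyhedral cone of tuples $(g_0,\dots,g_{n_0})$ such that, for every $i$,
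$$M_p^{\sigma^i}g_i\ge0\quad(1\le|p|\le m),\qquad \Phi M_p^{\sigma^i}g_i=\Phi M_p^{\sigma^0}g_0\quad(|p|\le m).$$
Writing each equation as two inequalities, express this cone as $\{x:Hx\le0\}$. The rows of $H$ have norm at most $\sqrt2$. At $x=(f_0,\dots,f_{n_0})$, every entry of $Hx$ is at most $\delta$.

The filters have entries in a fixed number field, and each entry of $H$ comes from a product of at most $m+1$ filters. So there are a positive integer $D$ and a constant $A_0$, independent of $m$ and the sign fields, such that the entries of $D^{m+1}H$ are algebraic integers whose conjugates have modulus at most $A_0^m$.

Let $H'$ consist of linearly independent rows of $H$. It has at most $(n_0+1)N$ rows. The Gram determinant of the rows of $D^{m+1}H'$ is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. It follows that the smallest singular value of $H'$ is at least $A_1^{-m}$, where $A_1$ depends only on the filters.

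Let $x^*=(g_0,\dots,g_{n_0})$ be the point of the cone nearest to $x$, and suppose that $x^*\ne x$. The vector $x-x^*$ is a nonnegative combination of the rows active at $x^*$. By Carathéodory's theorem, $x-x^*=H'^T\mu$ with $\mu\ge0$, where the rows of $H'$ are independent and $H'x^*=0$. Then
$$\|x-x^*\|^2=\mu^TH'x\le\delta\|\mu\|_1\le\delta\sqrt{(n_0+1)N}\,A_1^m\|x-x^*\| .$$
In all cases, $\|x-x^*\|\le A^m\delta$ for some $A>1$ depending only on the filters.

The signals $g_i$ have equal coefficients up to order $m$ and lie in a common hyperplane. By Proposition 3.3, inequality (6) holds for $g_i,g_{i'}$ with some $i\ne i'$. Hence
$$\|f_i-f_{i'}\|\le2\theta^{(m-1)/2}+4A^m\delta .$$
Taking $m=\lceil\log(1/\delta)/(2\log A)\rceil$ completes the proof. $\square$

## 5 Exact recovery of typical signals

Some ambiguity is built into the first layer. Two signals have the same transform whenever
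$$\Phi g=\Phi f\qquad\text{and}\qquad Q_jg=\pm Q_jf\ \text{ for each }j\in\Lambda. \tag{16}$$
We give conditions under which this is the only ambiguity for almost every signal.

We say that the wavelets *separate the spectrum* if for any distinct nonzero eigenvalues $\lambda,\lambda'$, there is a $j\in\Lambda$ with $\hat\psi(2^{-j}\lambda)^2\ne\hat\psi(2^{-j}\lambda')^2$.

We call $G$ *nondegenerate* if no eigenvector of $L$ with nonzero eigenvalue is orthogonal to a nonconstant vector in $\{0,\pm1\}^N$. This is a controllability condition in the spirit of [17]. It implies that the eigenvalues are simple, since an eigenspace of dimension at least two contains a nonzero vector orthogonal to $e_1$.

**Theorem 5.1.** *Suppose that $G$ is nondegenerate and that the wavelets separate the spectrum. For almost every $f$, a signal $g$ satisfies $Sg=Sf$ if and only if (16) holds. If in addition some $Q_j$ has rank $N-1$, then $Sg=Sf$ implies $g=f$ or $g=2\bar f\,\mathbf 1-f$.*

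**Proposition 5.2.** *On any connected graph, almost every choice of positive edge weights is nondegenerate.*

Both assumptions on the wavelets hold on every graph for $\hat\psi(\omega)=(e^{-\omega}-e^{-2\omega})^{1/2}$.

The separation assumption cannot be dropped. Let $N=2^\nu\ge8$, and use the chains of Section 3.3 with $t_1=0$ and $n=N$. Any ordering of the characters of $\mathbb F_2^\nu$ that ends with the constant character is a chain. Its signal is $\sum_ka_kh_k$, which ranges over an open set as the $a_k$ vary. A permutation relating the signals of two orderings maps characters to characters, and is therefore linear. So at least $(N-1)!/|GL_\nu(\mathbb F_2)|$ inequivalent signals share each of these transforms. For $N=8$ this number is $30$. With Shannon wavelets, the same filters arise for an open set of weights on the complete graph.

### 5.1 Proof of Theorem 5.1

Let $\mathbb K$ be the countable field generated by the entries of $\Phi$ and the $Q_j$. The entries of almost every $f$ are algebraically independent over $\mathbb K$. Fix such an $f$, and suppose that $Sg=Sf$. Let $\sigma$ and $\tau$ be sign fields that fit $f$ and $g$, respectively, at all orders.

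We first show that $g=Af$ for a matrix $A$ over $\mathbb K$. Put $W=\bigcap_p\ker(\Phi M_p^\tau)$. For $w\in W$, polarizing (5) and using (4) gives
$$|g^Tw|=\Big|\sum_{|p|=m}(U[p]g)^TM_p^\tau w\Big|\le\theta^{(m-1)/2}\|g\|\,\|w\| .$$
Letting $m\to\infty$ shows that $g\perp W$.

Finitely many paths suffice in the intersection defining $W$. Stack the corresponding matrices $\Phi M_p^\tau$ into $H$, and the matrices $\Phi M_p^\sigma$ into $H'$. Then $Hg=H'f$ and $g\perp\ker H$, so $g=H^+H'f$. The pseudoinverse $H^+$ has entries in $\mathbb K$, and we take $A=H^+H'$.

By (4), the transform of $f$ determines $\|f\|$ and each $\|Q_jf\|=\|U[(j)]f\|$. Hence
$$\|Af\|^2=\|f\|^2,\qquad \|Q_jAf\|^2=\|Q_jf\|^2,\qquad \Phi M_p^\tau Af=\Phi M_p^\sigma f .$$
These are polynomial equations in $f$ over $\mathbb K$, so they hold identically:
$$A^TA=I,\qquad A^TQ_j^2A=Q_j^2,\qquad \Phi M_p^\tau A=\Phi M_p^\sigma . \tag{17}$$
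The case $p=\emptyset$ gives $Au_0=u_0$. Also, $A$ commutes with every $Q_j^2$. The spectrum is simple and separated, so $Au_l=\varepsilon_lu_l$ with $\varepsilon_l=\pm1$.

Fix $j$ with $Q_j\ne0$, and write $s=\sigma_{(j)}$ and $s'=\tau_{(j)}$. The vector $Q_jf$ is nonzero and has average zero, so $s$ is not constant. Multiplying the last identity in (17) by $\mathbf 1^T$ gives $s'^TQ_jA=s^TQ_j$. Thus
$$(\varepsilon_ls'-s)^Tu_l=0\qquad\text{whenever }Q_ju_l\ne0 .$$

By nondegeneracy, $\varepsilon_ls'-s$ is constant for each such $l$. If both values of $\varepsilon_l$ occurred, then $s'-s$ and $-s'-s$ would be constant, and so would $s$. Hence only one value occurs, and $Q_jA=\pm Q_j$. This proves (16).

If $Q_j$ has rank $N-1$, then (16) gives $\bar g=\bar f$ and $g-\bar g\mathbf 1=\pm(f-\bar f\mathbf 1)$. $\square$

### 5.2 Proof of Proposition 5.2

Fix a nonconstant $b\in\{0,\pm1\}^N$. No eigenvector in $\mathbf 1^\perp$ is orthogonal to $b$ if and only if
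$$\det[\,\mathbf 1,\ b,\ Lb,\ \dots,\ L^{N-2}b\,]\ne0 .$$
This determinant is a polynomial in the weights, and there are finitely many choices of $b$. It therefore suffices to show that the polynomial is not identically zero. Setting the weights outside a spanning tree to zero, we may assume that $G$ is a tree. We show that its exceptional positive weights form a null set.

Let $Lu=\lambda u$ with $\lambda>0$, $\|u\|=1$ and $b^Tu=0$. For an edge $e=\{x,y\}$, let $V_e$ be the side of the tree that contains $x$. Summing the eigenvalue equation over $V_e$ gives
$$w_e\big(u(x)-u(y)\big)=\lambda\,\mathbf 1_{V_e}^Tu . \tag{18}$$

Let $F$ be the nonempty set of edges across which $u$ changes. Then $u$ belongs to the $(|F|+1)$-dimensional space of vectors that are constant on each component of $G-F$. On this space, $u$ satisfies two independent linear conditions. The first is $\mathbf 1^Tu=0$.

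If $F$ contains every edge, the second is $b^Tu=0$. Otherwise, fix $e\notin F$ and use $\mathbf 1_{V_e}^Tu=0$, which follows from (18). This condition is independent of the first, because $V_e$ contains a nonempty proper part of the component containing $e$, and all or none of every other component.

Thus $u$ lies in a subspace of dimension $|F|-1$ that depends only on $F$ and $b$. By (18), the vector $(w_e)_{e\in F}$ is a smooth function of $(\lambda,u)$. Since $\|u\|=1$, this pair ranges over a manifold of dimension at most $|F|-1$, whose image is null in $\mathbb R^F$. A finite union over $F$ completes the proof. $\square$

## 6 Conclusion

We showed that graph scattering with real tight wavelets retains all but finitely many bits of every signal, even when each propagated signal is reduced to its average. The worst-case loss is $\Theta(N^2)$ bits. The same bound on the number of candidates holds for noisy coefficients. For typical weights and signals, wavelets that separate the spectrum leave only the sign ambiguity of the first layer.

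These results give the deep layers a definite role. They carry exponentially little energy, but without them a continuum of signals may be indistinguishable.

Several limitations remain. The constants in the exponents of Theorems 3.1 and 3.2 do not match. The modulus in Theorem 4.1 is informative only at very high precision, and we do not know whether a Hölder bound holds for all real filters. We assumed that the graph is known, and we did not give an efficient algorithm for finding the candidates.
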